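\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand\RR{\mathbb{R}}
\newcommand\PP{\mathbb{P}}
\newcommand\EE{\mathbb{E}}
\newcommand\BB{\mathbb{B}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Classification via local spheres: an elementary proof of the error bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

The spherical approximation (SPA) classifier of Li and Dunson fits a sphere to the $K$ nearest neighbors of a test point in each class, and selects the class whose sphere is nearest. Their main theorem bounds the limiting error when each class is a manifold observed with Gaussian noise. This article gives a short, self-contained proof that uses no manifold approximation theory. The neighbors fill a small ball, so by symmetry the fitted sphere is nearly centered at the test point, and its radius measures the class density. Hence SPA attains the Bayes risk, and the bound follows with its original constants. We make explicit two conditions missing from the original statement, one on $K$ and one on the free parameter of the bound, and show that neither can be omitted. We also show that the companion bound for noiseless data holds as a small-noise limit, but is false when the noise is exactly zero.

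\section{Introduction}

A classifier predicts a label $y$ from features $x\in\RR^D$, using training data $(x_i,y_i)$, $i=1,\ldots,n$. When the features in class $l$ concentrate near a manifold $M_l$, a natural strategy is to approximate each manifold near $x$ and choose the closest one. The SPA classifier of \citet{LD} does this with spheres. Its main guarantee, their Theorem 2, bounds the limiting error by the probability of lying within $\delta$ of both manifolds plus a Gaussian tail term. Their Theorem 1 is presented as the special case without noise. We refer throughout to the arXiv version of March 2019, which we have not compared with the journal version.

The only earlier argument for this bound that we know is the original one. It takes from the approximation theory of spherelets (\citealp{LMD}, cited there as Corollary 3 of the 2018 preprint) the assertion that the distance $\widehat d_l$ from $x$ to the fitted sphere converges to $d(x,M_l)$. It then analyzes the rule that chooses the nearer manifold. All of the difficulty lies in the imported step, and under noise of fixed variance that step fails. The data then fill $\RR^D$, the neighbors converge to $x$ itself, and $\widehat d_l\to0$ in both classes.

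This observation leads to a simpler proof. We compute the rate at which $\widehat d_l$ vanishes, using one mean and variance calculation and the symmetry of a ball. Tangent spaces, curvature and convergence of eigenvectors play no role, and the manifolds may be arbitrary compact sets. The conclusion is also stronger, since it identifies the limiting error exactly.

The ingredients have a long history. Estimating a density from the radius of a nearest neighbor ball, and classifying by the estimate, go back to \citet{FH} and \citet{LQ}. For rules that compare such neighborhoods class by class, see \citet{PF} and \citet[Section 5.5.B]{Hjort}. The closing triangle inequality and Chernoff bound are adapted from \citet{LD}. The step that we believe to be new is the reduction of SPA to a nearest neighbor density estimate.

Section 2 defines the classifier and states the results. Section 3 shows by examples that the original statements need the qualifications made here; the proofs do not depend on it. Section 4 discusses the noiseless case further. The complete proof is in the Appendix.

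\section{Spherical approximation classifier}

Let the test pair $(x,y)$ and the training pairs be independent and identically distributed, with both labels $1$ and $2$ having positive probability. The model is $x=z+\epsilon$, where $z\sim\rho$, $z\in M_y$, and $\epsilon\sim N(0,\sigma^2I_D)$ is independent of $(z,y)$. Unless stated otherwise, $\sigma>0$. With $\varphi_\sigma$ the density of $\epsilon$, define
$$g_l(u)=\EE\left[\varphi_\sigma(u-z)1_{\{y=l\}}\right],\qquad u\in\RR^D.$$
This is the feature density in class $l$ multiplied by $\PP(y=l)$. It is continuous and positive everywhere.

Fix a dimension $p<D$. Algorithm \ref{SPA} gives the classifier. Choices of eigenvectors and ties are settled by any fixed measurable rule. An arbitrary label is returned if a class has fewer than $K$ points or the inverse does not exist.

\begin{algorithm}[ht]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
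\Input{Training pairs $(x_i,y_i)$; integers $K$ and $p$; test point $x$}
\Output{Label $\widehat y_n=\widehat y_n(x)$}
\BlankLine
\For{$l=1,2$}{
Let $a_1,\ldots,a_K$ be the points of class $l$ nearest to $x$, with mean $\bar a$\;
Let the columns of $V$ be $p+1$ leading orthonormal eigenvectors of their covariance matrix, and put $w_i=V^\top(a_i-\bar a)$\;
$b=\frac12\left(\sum_i w_iw_i^\top\right)^{-1}\sum_i\|w_i\|^2w_i,\quad c=\bar a+Vb,\quad r=\frac1K\sum_i\|w_i-b\|$\;
Let $\widehat d_l$ be the distance from $x$ to the sphere $\{c+rVe:\|e\|=1\}$\;
}
Return the label $l$ with the smaller $\widehat d_l$.
\caption{SPA classifier of Li and Dunson}
\label{SPA}
\end{algorithm}

Lines 3 and 4 are spherical principal components analysis: $b$ is the least squares center, obtained by minimizing $\sum_i(\|w_i-b\|^2-s)^2$ over $(b,s)$. \citet{LD} print the center with a minus sign and with the inverse of a $D\times D$ matrix of rank at most $p+1$. We use the correct sign, as in \citet[Theorem 1]{LMD}, and take the inverse in coordinates on the affine subspace that carries the sphere.

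\citet{LD} let $K$ depend on $n$ without specifying how. We allow any sequence satisfying the usual nearest neighbor conditions
\begin{equation}\label{K}
K\to\infty,\qquad K/n\to0.
\end{equation}
Let $\BB$ be the closed unit ball of $\RR^D$, $\omega$ its volume, $U$ a uniform point in $\BB$, and $\gamma=\EE\|(U_1,\ldots,U_{p+1})\|>0$.

\begin{theorem}\label{local}
Assume \eqref{K}. Fix $x\in\RR^D$ and $l\in\{1,2\}$, and let $h=\{K/(n\omega g_l(x))\}^{1/D}$. Then $\widehat d_l/h\to\gamma$ in probability.
\end{theorem}

The constant $\gamma$ is the same for both classes. Theorem \ref{local} therefore says that, in large samples, the nearer sphere belongs to the class with the larger $g_l(x)$. This is the Bayes rule, so the limiting error of SPA is at most the error of any other rule. Comparison with a convenient rule gives the bound of Li and Dunson.

\begin{theorem}\label{main}
Let $M_1,M_2\subset\RR^D$ be compact sets, assume \eqref{K}, and write $B_\delta(M)=\{u:d(u,M)<\delta\}$. For every $\delta>0$,
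\begin{equation}\label{tail}
\lim_{n\to\infty}\PP(y\neq\widehat y_n)=\int\min(g_1,g_2)\leq\rho\left(B_\delta(M_1)\cap B_\delta(M_2)\right)+\PP\left(\|\epsilon\|\geq\delta/2\right).
\end{equation}
In particular, for $\delta\geq2\sigma\sqrt D$ the limit is at most
\begin{equation}\label{bound}
\rho\left(B_\delta(M_1)\cap B_\delta(M_2)\right)+\exp\left\{-\frac{\delta^2}{8\sigma^2}+\frac D2\log\left(\frac{\delta^2}{4\sigma^2}\right)-\frac D2(\log D-1)\right\}.
\end{equation}
\end{theorem}

Expression \eqref{bound} is exactly the bound in Theorem 2 of \citet{LD}. It is stated there for all $\delta>0$, but the Chernoff parameter used to derive it is negative when $\delta<2\sigma\sqrt D$, and for small $\delta$ the statement is false. Inequality \eqref{tail} is a version valid for all $\delta$.

Now keep the law of $(z,y)$ fixed and take $\delta=\sqrt\sigma$ in \eqref{tail}. As $\sigma\downarrow0$, the tail probability vanishes and $B_\delta(M_1)\cap B_\delta(M_2)$ decreases to $M_1\cap M_2$. Hence
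\begin{equation}\label{small}
\limsup_{\sigma\downarrow0}\ \lim_{n\to\infty}\PP(y\neq\widehat y_n)\leq\rho(M_1\cap M_2).
\end{equation}
Theorem 1 of \citet{LD} asserts the same bound at $\sigma=0$. We do not prove that assertion; the last example below disproves it.

\section{Examples}

\subsection*{Small $\delta$}

Let $M_1$ and $M_2$ be disjoint and fix $\sigma>0$. Both terms of \eqref{bound} tend to zero with $\delta$. However, every classifier has error at least $\int\min(g_1,g_2)>0$. Thus no classifier satisfies the bound for all $\delta>0$.

\subsection*{Neighborhood Size}

If $K/n\not\to0$, then along a subsequence a sufficiently rare class has fewer than $K$ points, and its sphere is undefined. We show next that the bound can fail if $K$ is fixed.

Take $D\geq5$, $p=D-1$, $\sigma=1$ and a fixed $K\geq D+1$. Let the labels be equally likely, with $z$ uniform on $M_y$, where $M_1$ and $M_2$ are unit spheres with centers $\delta+2$ apart. Fix $x$, list its neighbors in class $l$ in random order, and put $u_i=(ng_l(x))^{1/D}(a_i-x)$. By the multinomial formula, the joint density of the two lists converges pointwise to the product of two copies of the probability density $\exp(-\omega\max_i\|u_i\|^D)/K!$. By Scheff\'e's lemma, the variables $(ng_l(x))^{1/D}\widehat d_l$, $l=1,2$, converge jointly in total variation to independent copies $W_1,W_2$ of $\bigl|\|c\|-r\bigr|$, with $(c,r)$ fitted to a list from this density.

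Consider a list that affinely spans $\RR^D$ and lies on a sphere through the origin. The function $\|c\|-r$ is smooth near this list and vanishes at it. Its gradient there is nonzero, as one sees by translating all points in the direction of $c$. Hence $\PP(W_2<t)$ is at least a constant multiple of $t$ for $0<t\leq1$, and $\PP(W_1>0)>0$. By independence, $\PP(W_2<tW_1)\geq\kappa t$ for $0<t\leq1$, where $\kappa>0$ depends only on $D$ and $K$.

For $x$ in the ball bounded by $M_1$, we have $g_1(x)\geq\frac12(2\pi)^{-D/2}e^{-2}$ and $g_2(x)/g_1(x)\geq e^{-(\delta+4)^2/2}$. Integrating $g_1(x)\PP(\widehat d_2<\widehat d_1)$ over this ball and applying Fatou's lemma gives
$$\liminf_{n\to\infty}\PP(y\neq\widehat y_n)\geq\kappa' e^{-(\delta+4)^2/(2D)},$$
with $\kappa'>0$ independent of $\delta$. The first term of \eqref{bound} is zero and the second is $O(\delta^De^{-\delta^2/8})$. Since $2D>8$, the bound fails for large $\delta$.

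\subsection*{Noiseless Data}

Let $\sigma=0$ and let the labels be equally likely. If the neighbors lie on a $p$-sphere and span its affine hull, the least squares fit returns that entire sphere. Thus, for uniform data on two disjoint arcs of one circle, $\widehat d_1=\widehat d_2=0$ for any $K\geq3$. Breaking the tie by a fixed label or a coin gives limiting error $1/2$, although $\rho(M_1\cap M_2)=0$.

The failure can also occur without boundaries or ties. Let $S$ be the unit sphere of $\RR^3$, and let $\Gamma_1,\Gamma_2\subset S$ be the radial projections of the curves $(\cos t,\sin t,\pm(2+\cos2t))$. They are disjoint, closed, analytic and nonplanar. Let $C\subset\RR^2$ be a circle through the origin, and consider the disjoint tori $M_l=\Gamma_l\times C\subset\RR^5$. A point of class $l$ is $(a,v)$, with $a$ uniform on $\Gamma_l$ and $v$ independent of $a$. With probability $1/2$ we set $v=0$. Otherwise $v$ is uniform on $C$ if $l=1$, and has density on $C$ proportional to $e^{-1/\|v\|}$ if $l=2$. Then $\operatorname{supp}(\rho)=M_1\cup M_2$. Take $p=2$ and $K=\lceil n^{2/3}\rceil$, and condition on the test point being $x=(a,0)$ with label $1$, an event of probability $1/4$. The following statements hold with probability tending to one.

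In class $2$, at least a constant multiple of $n^{3/4}$ points, hence more than $K$, have $v=0$ and squared distance at most $d(a,\Gamma_2)^2+n^{-1/4}$ from $x$. So every neighbor has $\|v\|\leq n^{-1/8}$. The expected number of class $2$ points with $0<\|v\|\leq n^{-1/8}$ is $O(n\exp(-n^{1/8}))$, so every neighbor has $v=0$. The neighbors are almost surely not coplanar, since a plane meets $\Gamma_2$ in a finite set. The fitted sphere is therefore $S\times\{0\}$, and $\widehat d_2=0$.

In class $1$, the number of points within $n^{-2/5}$ of $x$ is of order $n^{3/5}$, so all of them are neighbors. The number of these with $v\neq0$ is of order $n^{1/5}$. Since $C\setminus\{0\}$ lies strictly on one side of a line through the origin, the mean of $v$ over the neighbors is nonzero, and the fitted sphere is not $S\times\{0\}$. Any other $2$-sphere meets the nonplanar analytic curve $\Gamma_1\times\{0\}$ in a finite set. The training data allow only finitely many fits, and $a$ is independent of them and has no atoms, so $\widehat d_1>0$.

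Thus $\liminf_n\PP(y\neq\widehat y_n)\geq1/4$, while $\rho(M_1\cap M_2)=0$.

\section{Discussion}

The proof of Theorem \ref{local} uses the model only through the continuity and positivity of $g_l$, and uses nothing about $V$ except that its columns are orthonormal. The limiting guarantee is therefore a property of the nearest neighbor step. Explaining the small-sample gains from spheres reported by \citet{LD} calls for a different regime, such as one in which the neighborhoods remain wide compared with the noise.

A small change to the classifier restores the noiseless bound. Let $R_l$ be the distance from $x$ to its $K$th neighbor in class $l$. If one of $R_1,R_2$ exceeds twice the other, choose the class with the smaller radius, and otherwise use SPA. When $\sigma=0$, the point $x$ almost surely lies in the support of its own class, so $R_y\to0$ in probability under \eqref{K}. Off $M_1\cap M_2$, the other radius is at least $d(x,M_{3-y})>0$. The upper limit of the error is then at most $\rho(M_1\cap M_2)$. When $\sigma>0$, equation \eqref{count} below, applied to indicators of balls, gives $R_l/h\to1$ in probability. The radii then select the Bayes class as well, so Theorem \ref{main} also holds for the modified rule.

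\begin{thebibliography}{}

\bibitem[Fix and Hodges(1951)]{FH}
Fix, E. and Hodges, J.~L. (1951).
\newblock Discriminatory analysis. Nonparametric discrimination: consistency properties.
\newblock Report 4, USAF School of Aviation Medicine, Randolph Field, Texas.

\bibitem[Hjort(2026)]{Hjort}
Hjort, N.~L. (2026).
\newblock Notes on the theory of statistical symbol recognition.
\newblock {\em arXiv:2606.11726}.

\bibitem[Li and Dunson(2019)]{LD}
Li, D. and Dunson, D.~B. (2019).
\newblock Classification via local manifold approximation.
\newblock {\em arXiv:1903.00985}. Journal version: {\em Biometrika}, 107:1013--1020, 2020.

\bibitem[Li et~al.(2022)]{LMD}
Li, D., Mukhopadhyay, M., and Dunson, D.~B. (2022).
\newblock Efficient manifold approximation with spherelets.
\newblock {\em Journal of the Royal Statistical Society, Series B}, 84:1129--1149. {\em arXiv:1706.08263}.

\bibitem[Loftsgaarden and Quesenberry(1965)]{LQ}
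Loftsgaarden, D.~O. and Quesenberry, C.~P. (1965).
\newblock A nonparametric estimate of a multivariate density function.
\newblock {\em Annals of Mathematical Statistics}, 36:1049--1051.

\bibitem[Patrick and Fischer(1969)]{PF}
Patrick, E.~A. and Fischer, F.~P. (1969).
\newblock A generalization of the $k$-nearest neighbor rule.
\newblock In {\em Proceedings of the International Joint Conference on Artificial Intelligence}.

\end{thebibliography}

\section*{Appendix}

\subsection*{Proof of Theorem 1}

\begin{proof}
All limits of random quantities are in probability. Put $u_i=(x_i-x)/h$, and note that $h\to0$. For a bounded measurable $\phi$ with bounded support, let $T(\phi)=K^{-1}\sum_{i:y_i=l}\phi(u_i)$. The definition of $h$ and the independence of the training pairs give
$$\EE\,T(\phi)=\frac1\omega\int\phi(u)\frac{g_l(x+hu)}{g_l(x)}\,du,\qquad \operatorname{Var}T(\phi)\leq\frac{\EE\,T(\phi^2)}K.$$
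By continuity of $g_l$ and Chebyshev's inequality,
\begin{equation}\label{count}
T(\phi)\to\frac1\omega\int\phi(u)\,du.
\end{equation}
In particular, $\BB$ contains $K+o_P(K)$ rescaled points of class $l$, and with probability tending to one $2\BB$ contains all $K$ rescaled neighbors. The set of neighbors and the set of class $l$ points in $\BB$ are nested, so they differ by $o_P(K)$ points. Writing $\langle\cdot\rangle$ for the average over the rescaled neighbors, we obtain for every continuous $\phi$
\begin{equation}\label{ball}
\langle\phi(u)\rangle=T(\phi1_\BB)+o_P(1)\to\EE\,\phi(U).
\end{equation}

The fit commutes with translations and dilations, so we apply it to the rescaled neighbors. The resulting sphere is at distance $\widehat d_l/h$ from the origin. By \eqref{ball} and the symmetry of $\BB$, the mean and all third central moments of the neighbors tend to $0$, and their covariance matrix tends to $I_D/(D+2)$. Since $V$ has orthonormal columns, however it depends on the data,
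$$\langle ww^\top\rangle\to I_{p+1}/(D+2),\qquad\langle\|w\|^2w\rangle\to0.$$
Hence the fit exists with probability tending to one, $b\to0$, and $c\to0$. Every point of the sphere is at distance $r$ from $c$, and $r=\langle\|V^\top(u-c)\|\rangle$. Two uses of the triangle inequality give
$$\left|\widehat d_l/h-\langle\|V^\top u\|\rangle\right|\leq2\|c\|\to0.$$
For each fixed $V$ with orthonormal columns, \eqref{ball} and rotation invariance give $\langle\|V^\top u\|\rangle\to\gamma$. These matrices form a compact set, and the average is $2$-Lipschitz in $V$ when the neighbors lie in $2\BB$. Passing to a finite net shows that the convergence is uniform in $V$. It therefore holds for the fitted $V$, and $\widehat d_l/h\to\gamma$.
\end{proof}

\subsection*{Proof of Theorem 2}

\begin{proof}
Any classifier $F$ constructed independently of the test pair has error
$$\int\left\{g_1(u)\PP(F(u)=2)+g_2(u)\PP(F(u)=1)\right\}du\ \geq\int\min(g_1,g_2).$$
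At a fixed test point $u$, Theorem \ref{local} gives $\widehat d_1/\widehat d_2\to\{g_2(u)/g_1(u)\}^{1/D}$ in probability. So for $F=\widehat y_n$ the integrand tends to $\min(g_1,g_2)$ where $g_1\neq g_2$, and it equals this minimum elsewhere. It is dominated by $g_1+g_2$, which proves the equality in \eqref{tail}.

Now let $F(u)=1$ if $d(u,M_1)<\delta/2$, and $F(u)=2$ otherwise. Suppose that $\|\epsilon\|<\delta/2$ and $z\notin B_\delta(M_1)\cap B_\delta(M_2)$. If $y=1$, then $d(x,M_1)\leq\|\epsilon\|<\delta/2$. If $y=2$, then $d(z,M_1)\geq\delta$, so $d(x,M_1)>\delta/2$. In both cases $F(x)=y$. The error of $F$ is thus at most the right side of \eqref{tail}, which proves the inequality.

Finally, let $\alpha=\delta^2/(4\sigma^2)\geq D$ and $t=(1-D/\alpha)/2\in[0,1/2)$. Markov's inequality for $\exp(t\|\epsilon\|^2/\sigma^2)$ gives
$$\PP(\|\epsilon\|\geq\delta/2)\leq e^{-t\alpha}(1-2t)^{-D/2}=e^{(D-\alpha)/2}(\alpha/D)^{D/2},$$
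which is the second term of \eqref{bound}.
\end{proof}

\end{document}
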